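# A RANDOMIZED LARGE-UPDATE INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION WITH ONE FACTORIZATION AND Õ(n⁴) FURTHER OPERATIONS PER UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known analysis of large-update methods with a finite exponential kernel allows $\mathcal O(\sqrt n\log n)$ new Newton systems after each update of the barrier parameter. For semidefinite problems of order $n$ with $m$ constraints, and under the same assumption on the starting point, we give a randomized primal-dual algorithm that factorizes only one. Its search direction comes from a sampled first-order procedure whose expected cost is $\mathcal O(n^4\log^3n)$ operations for every $m$. In exact real arithmetic the algorithm takes $\mathcal O(\log\frac n\varepsilon)$ iterations and $\tilde{\mathcal O}((m^{\omega-1}n^2+n^4)\log\frac n\varepsilon)$ expected operations, where $\omega>2$ is any attainable exponent of matrix multiplication. With fast multiplication this improves the known bounds for dense problems when $m=n^a$, $\frac32<a<2$. When $m=\Theta(n^2)$, an update costs $\tilde{\mathcal O}(m^\omega)$ however close $\omega$ is to $2$.

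**Key words:** *interior-point algorithm, large-update method, kernel function, randomized algorithm, semidefinite optimization*

**Mathematics Subject Classification:** *90C22, 90C51, 68W20*

## 1 Introduction

We study the semidefinite optimization (SDO) problem

$$\min\{C\bullet X: A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\} \tag{1.1}$$

together with its dual

$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}, \tag{1.2}$$

where $C,A_i\in\mathbf S^n$, $n\ge2$ and $b\in\mathbf R^m$. Background and applications can be found in [21].

A large-update interior-point method (IPM) multiplies the barrier parameter by a fixed factor $1-\theta$ and then returns to a neighborhood of the central path. Peng, Roos and Terlaky [17] obtained $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ iterations for such methods. Bai, El Ghami and Roos [3] reached this bound for linear optimization (LO) with a kernel function that is finite at the boundary, and [7] extends their method to SDO. Cho [4, Theorem 4.9] proved the bound $\mathcal O((\log q)^{3/2}\sqrt n\log n\log\frac n\varepsilon)$ for a family of finite kernels with parameter $q$. Wide-neighborhood methods [1, 13] need $\mathcal O(\sqrt n\log\frac n\varepsilon)$ iterations. In all these methods each iteration forms and factorizes a new Newton system, at a cost of $\mathcal O(m^{\omega-1}n^2+mn^\omega)$ operations on dense data.

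A second line of work reduces the total number of operations. Apart from subpolynomial factors and the dependence on the accuracy, the best bounds known to us for general $m$ are the first three below.

| Method | Operations |
|---|---|
| Cutting planes [11] | $m(mn^2+m^2+n^\omega)$ |
| Short-step IPM [10] | $\sqrt n\,(mn^2+m^\omega+n^\omega)$ |
| Short-step IPM [9] | $n^{4.5}+n^{2\omega}$ |
| This paper (expected) | $m^{\omega-1}n^2+n^4$ |

Faster algorithms have recently been given for $m=\mathcal O(n)$ [18, 22]. We do not improve on them.

The closest earlier work is that of Jiang, Kyng and Zöcklein [12] on LO. They perform a large update with one matrix inversion followed by $\tilde{\mathcal O}(n^2)$ operations of randomized mirror descent. They use the fact that the next center has $\ell_1$-norm $\mathcal O(n)$ in the current scaling. We take this plan from them. Their method, however, samples the coordinates that grow, and in SDO the growth occurs along eigenvectors that are not known in advance.

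Our purpose is to carry out the plan for SDO. We build a first-order procedure that accesses the constraints only through a residual $W$, and whose potential decreases in proportion to $\|W\|^2$. We then estimate $W$ in $\tilde{\mathcal O}(n^3)$ operations, with an error in the spectral norm that this decrease absorbs. For fixed $\theta$, and from any starting point admitted in [4] with threshold $\tau=\mathcal O(n)$, the number of Newton systems falls to $\lceil\frac1\theta\log\frac n\varepsilon\rceil$. Each is accompanied by $\mathcal O(n\log n)$ expected first-order steps. When $m=\Theta(n^2)$, these steps together cost as much as $\mathcal O(\log^2n)$ solves with the factorized system.

Section 2 recalls the scaled Newton system and states the algorithm. Section 3 treats the kernel function of [4] and the exponential potential behind our direction. Section 4 constructs the direction and proves the complexity bound.

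Notation and conventions: $\mathbf S^n$ is the space of symmetric matrices of order $n$, with $A\bullet B=\mathbf{Tr}(AB)$ and dimension $N:=n(n+1)/2$. We put $\ell:=1+\log(N/m)=\mathcal O(\log n)$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$, $I$ is an identity matrix, and $\mathbb E$ denotes expectation. The $n\times n$ blocks of $Z\in\mathbf S^{2n}$ are $Z_{ij}$. The symbol $\tilde{\mathcal O}$ hides powers of $\log n$. We fix any $\omega\in(2,3]$ such that matrices of order $k$ can be multiplied in $\mathcal O(k^\omega)$ operations. Arithmetic is exact. A scalar square root, exponential, logarithm or random index costs one operation, and a spectral decomposition of order at most $2n$ costs $\mathcal O(n^3)$.

## 2 Preliminaries

We assume that the $A_i$ are linearly independent and that (1.1) and (1.2) are strictly feasible. For each $\mu>0$ there is then a unique strictly feasible triple $(X(\mu),y(\mu),S(\mu))$ with $X(\mu)S(\mu)=\mu I$, called the $\mu$-center [21].

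Let $(X,y,S)$ be strictly feasible. The Nesterov–Todd scaling [16] is given by $D:=\big(X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\big)^{1/2}$ and

$$V:=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad \bar A_i:=\frac{DA_iD}{\sqrt\mu}. \tag{2.1}$$

The eigenvalues of $V^2$ are those of $XS/\mu$. The scaled Newton system with right-hand side $H\in\mathbf S^n$ is

$$\bar A_i\bullet D_X=0,\ 1\le i\le m,\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=H. \tag{2.2}$$

Let $\mathcal L$ be the span of the $\bar A_i$, and let $P$ and $P^\perp$ be the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp$. The solution of (2.2) has $D_X=P^\perp H$ and $D_S=PH$. Any pair $D_X\in\mathcal L^\perp$, $D_S\in\mathcal L$ determines $\Delta y$ through the second equation, and

$$X_+:=X+\alpha\sqrt\mu\,DD_XD,\qquad y_+:=y+\alpha\Delta y,\qquad S_+:=S+\alpha\sqrt\mu\,D^{-1}D_SD^{-1} \tag{2.3}$$

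satisfy the linear constraints of (1.1) and (1.2).

For a fixed $\xi\in(0,1]$ we use the neighborhood

$$\mathcal N(\mu):=\{(X,y,S)\text{ strictly feasible}:\ \lambda_{\min}(XS)\ge\mu,\ \ X\bullet S\le(1+\xi)n\mu\}.$$

Its two inequalities say that $V\succeq I$ and $\|V\|^2\le(1+\xi)n$.

---

**Primal-Dual Algorithm with One Factorization per Update**

Input: an accuracy $\varepsilon\in(0,n)$; parameters $\theta\in(0,1)$ and $\xi\in(0,1]$; a strictly feasible $(X^0,y^0,S^0)$.

Set $(X,y,S):=(X^0,y^0,S^0)$ and $\mu:=1$. While $n\mu\ge\varepsilon$, perform the following iteration.

1. Set $\mu:=(1-\theta)\mu$.
2. Compute the scaling (2.1) and factorize (2.2) as in Lemma 4.3.
3. With fresh random choices, compute $(D_X,D_S)$ by the Direction Procedure of Section 4. Form (2.3) with $\alpha$ from (4.1). Repeat this step until $(X_+,y_+,S_+)\in\mathcal N(\mu)$.
4. Set $(X,y,S):=(X_+,y_+,S_+)$.

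---

## 3 Kernel Functions

The kernel function of [4] and its proximity measure are

$$\psi(t):=\frac{(\log q)(t^2-1)}2+\frac{q^{\sigma(1-t)}-1}{\sigma},\qquad \Psi(X,S,\mu):=\sum_{i=1}^n\psi(\lambda_i(V)),$$

where $q\ge e$. Theorem 4.9 of [4] assumes $\Psi(X^0,S^0,1)\le\tau$ and takes $\sigma=1+2\log(1+L)$ for a number $L\ge\tau\ge1$. We first relate this assumption to our neighborhood.

**Lemma 3.1.** *Let $q\ge e$, $\tau\ge1$ and $\sigma\ge1+2\log(1+\tau)$.*

*(i) If $\Psi(X,S,\mu)\le\tau$, then $V\succeq\frac14I$ and $\|V\|^2\le2n+4\tau$.*

*(ii) If $(X,y,S)\in\mathcal N(\mu)$, then $\Psi(X,S,\mu)\le\frac12\xi n\log q$.*

*Proof.* We have $\psi(1)=\psi'(1)=0$ and $\psi''\ge1$, so $\psi(t)\ge\frac12(t-1)^2$. In case (i) this gives $\|V-I\|^2\le2\tau$, and hence $\|V\|^2\le2n+4\tau$.

Let $t$ be an eigenvalue of $V$ and put $x:=\sigma\log q\ge\sigma>2$. Since $\psi(t)\le\tau\le e^{(x-1)/2}-1$,

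$$e^{x(1-t)}\le1+x\tau+\frac x2\le xe^{(x-1)/2}.$$

Therefore $t\ge\frac12-\frac{\log x-1/2}{x}\ge\frac12-e^{-3/2}>\frac14$.

Part (ii) follows from $\psi(t)\le\frac12(\log q)(t^2-1)$ for $t\ge1$. □

Our direction is computed with the exponential smoothing of the largest eigenvalue [15]. For $R>0$, define

$$f(G):=2R\log(1+\mathbf{Tr}\,e^G),\qquad G\in\mathbf S^{2n}. \tag{3.1}$$

Its gradient is $\nabla f(G)=2Re^G/(1+\mathbf{Tr}\,e^G)\succ0$. The next lemma is standard.

**Lemma 3.2.** *The function $f$ is convex, and for all $G,H\in\mathbf S^{2n}$:*

*(i) $U\bullet G\le f(G)$ whenever $U\succeq0$ and $\mathbf{Tr}\,U\le2R$;*

*(ii) $f(G+H)\le f(G)+\nabla f(G)\bullet H+R\|H\|_2^2$.*

*Proof.* Part (i) holds because $f(G)\ge2R\max\{0,\lambda_{\max}(G)\}$.

For the other assertions take $G=\mathrm{diag}(g_i)$ and put $p(t):=1+\mathbf{Tr}\,e^{G+tH}$. Then

$$p'(0)=\sum_ie^{g_i}H_{ii},\qquad p''(0)=\sum_{i,j}H_{ij}^2\int_0^1e^{ug_i+(1-u)g_j}\,du.$$

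The Cauchy–Schwarz inequality gives $p'(0)^2\le p(0)p''(0)$. The integral is at most $\frac12(e^{g_i}+e^{g_j})$, so $p''(0)\le\mathbf{Tr}(e^GH^2)\le p(0)\|H\|_2^2$. Thus the second derivative of $f$ in direction $H$ lies in $[0,2R\|H\|_2^2]$ at every point. □

**Definition 3.3.** A random matrix $\hat W$ is an *admissible estimate* of $W\in\mathbf S^{2n}$ if it is a finite sum of independent, finitely valued random matrices $\zeta_j\in\mathbf S^{2n}$ with

$$\sum_j\mathbb E\zeta_j=W,\qquad \sum_j\mathbb E\|\zeta_j\|_2^2\le\|W\|^2.$$

The inequality has the spectral norm on the left and the Frobenius norm on the right. This difference is what will make admissible estimates cheap.

**Lemma 3.4.** *If $\hat W$ is an admissible estimate of $W$, then for all $G\in\mathbf S^{2n}$ and $h\in\mathbf R$,*

$$\mathbb Ef\big(G+h(\hat W-W)\big)\le f(G)+4Rh^2\|W\|^2, \tag{3.2}$$

$$\mathbb Ef(G+h\hat W)\le f(G)+h\nabla f(G)\bullet W+5Rh^2\|W\|^2. \tag{3.3}$$

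*Proof.* Add the matrices $h(\zeta_j-\mathbb E\zeta_j)$ to $G$ one at a time, and apply Lemma 3.2(ii) each time. By independence, each linear term has mean zero. Since $\mathbb E\|\zeta_j-\mathbb E\zeta_j\|_2^2\le4\mathbb E\|\zeta_j\|_2^2$, we obtain (3.2). For (3.3), apply (3.2) at $G+hW$, and then use Lemma 3.2(ii) with $\|W\|_2\le\|W\|$. □

## 4 Complexity Results

Consider one iteration of the algorithm, just after the update of $\mu$. With $V$ as in (2.1), put

$$\nu:=\lambda_{\min}(V),\quad \beta:=\sqrt{1+\frac\xi2},\quad R:=\frac{\|V\|^2+\beta^2n}{\nu},\quad \delta:=\frac{\xi n}{5R},\quad \alpha:=\frac{\nu}{\nu+\delta}. \tag{4.1}$$

We use this $R$ in (3.1). For the analysis only, we introduce the scaled $\beta^2\mu$-center

$$X_*:=\frac{D^{-1}X(\beta^2\mu)D^{-1}}{\sqrt\mu},\qquad S_*:=\frac{DS(\beta^2\mu)D}{\sqrt\mu}.$$

It satisfies $X_*-V\in\mathcal L^\perp$, $S_*-V\in\mathcal L$ and $X_*S_*=\beta^2I$. Expanding $(X_*-V)\bullet(S_*-V)=0$ gives

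$$V\bullet(X_*+S_*)=\|V\|^2+\beta^2n. \tag{4.2}$$

Define

$$Z_*:=\begin{pmatrix}X_*&\beta I\\ \beta I&S_*\end{pmatrix},\qquad Y_*:=\begin{pmatrix}S_*&-\beta I\\ -\beta I&X_*\end{pmatrix}.$$

From $S_*=\beta^2X_*^{-1}$, $V\succeq\nu I$ and (4.2) we get

$$Z_*\succeq0,\qquad Y_*\succeq0,\qquad Z_*\bullet Y_*=0,\qquad \mathbf{Tr}\,Z_*=\mathbf{Tr}\,Y_*\le R. \tag{4.3}$$

For $Z,Y\in\mathbf S^{2n}$, the *residual* $W=W(Z,Y)\in\mathbf S^{2n}$ is defined by

$$\begin{aligned}W_{11}&:=P(Z_{11}-V)-P^\perp(Y_{11}-V),\\ W_{22}&:=P^\perp(Z_{22}-V)-P(Y_{22}-V),\\ W_{12}&:=Z_{12}-\beta I.\end{aligned} \tag{4.4}$$

It is affine in $(Z,Y)$. Subtracting it from $Z$ always produces a pair of feasible directions:

$$Z-W(Z,Y)=\begin{pmatrix}V+D_X&\beta I\\ \beta I&V+D_S\end{pmatrix},\qquad \begin{aligned}D_X&:=P^\perp(Z_{11}+Y_{11}-2V),\\ D_S&:=P(Z_{22}+Y_{22}-2V).\end{aligned} \tag{4.5}$$

The following identity supplies the decrease that absorbs the sampling error.

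**Lemma 4.1.** *For $Z,Y\in\mathbf S^{2n}$ and $W=W(Z,Y)$,*

$$(Z-Z_*)\bullet W+(Y-Y_*)\bullet(Z-W)=\|W\|^2+Y\bullet Z_*.$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbf S^{2n}$ onto $\{\mathrm{diag}(U_1,U_2):U_1\in\mathcal L^\perp,\ U_2\in\mathcal L\}$, and let $\Pi^\perp$ be the complementary projection. Put $Z':=Z-Z_*$ and $Y':=Y-Y_*$. Since $PX_*=PV$ and $P^\perp S_*=P^\perp V$, definition (4.4) says that $W=\Pi^\perp Z'-\Pi Y'$. Hence

$$(Z'-Y')\bullet W=\|\Pi^\perp Z'\|^2+\|\Pi Y'\|^2-Z'\bullet Y'=\|W\|^2-Z'\bullet Y'.$$

By (4.3), $Y'\bullet Z=Y'\bullet Z'+Y\bullet Z_*$. Adding the two equations proves the lemma. □

Next we show that a modest additive accuracy is enough to return to the neighborhood.

**Lemma 4.2.** *Let $\tilde Z$ be a matrix of the form (4.5) such that*

$$\tilde Z\succeq-\delta I,\qquad Y_*\bullet\tilde Z\le\delta R. \tag{4.6}$$

*Then the point (2.3) belongs to $\mathcal N(\mu)$.*

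*Proof.* The scaled forms of $X_+$ and $S_+$ are $\bar X:=V+\alpha D_X$ and $\bar S:=V+\alpha D_S$. Since $(1-\alpha)\nu=\alpha\delta$,

$$\begin{pmatrix}\bar X&\alpha\beta I\\ \alpha\beta I&\bar S\end{pmatrix}=\alpha\tilde Z+(1-\alpha)\,\mathrm{diag}(V,V)\succeq0.$$

If $\bar Xx=0$, then $(x,0)$ is a null vector of this matrix, which forces $x=0$. So $\bar X\succ0$, and the Schur complement gives $\bar S\succeq\alpha^2\beta^2\bar X^{-1}\succ0$. By (4.1) we have $\delta/\nu\le\xi/5$, so $\alpha^{-2}\le(1+\xi/5)^2\le\beta^2$. Thus $\lambda_{\min}(\bar X\bar S)\ge1$.

Because $S_*\bullet D_X=V\bullet D_X$ and $X_*\bullet D_S=V\bullet D_S$, equation (4.2) yields

$$Y_*\bullet\tilde Z=\|V\|^2+V\bullet(D_X+D_S)-\beta^2n.$$

We also have $D_X\bullet D_S=0$ and $(1-\alpha)\|V\|^2\le\delta\|V\|^2/\nu\le\delta R$. Therefore

$$\bar X\bullet\bar S=(1-\alpha)\|V\|^2+\alpha\big(\beta^2n+Y_*\bullet\tilde Z\big)\le\beta^2n+2\delta R\le(1+\xi)n.\qquad\square$$

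To estimate the residual we need bases of both $\mathcal L$ and $\mathcal L^\perp$. We obtain them from the tree form of the QR factorization [6]. Identify $\mathbf S^n$ isometrically with $\mathbf R^N$ by listing the upper triangular entries, the off-diagonal ones multiplied by $\sqrt2$.

**Lemma 4.3.** *Given the $\bar A_i$, one can compute in $\mathcal O(\ell m^{\omega-1}n^2)$ operations an orthonormal basis of $\mathbf S^n$, divided into groups $\mathcal B_0,\dots,\mathcal B_r$ of at most $m$ elements, with the following properties.*

*(i) $\mathcal B_0$ spans $\mathcal L$.*

*(ii) The elements of $\mathcal B_i$ vanish outside a set $J_i$ of coordinates, and $\sum_i|J_i|=\mathcal O(\ell n^2)$.*

*After this computation, (2.2) can be solved for any $H$ in $\mathcal O(mn^2)$ operations.*

*Proof.* A full QR factorization of a matrix with $m$ columns and between $m$ and $2m$ rows, of any rank, takes $\mathcal O(m^\omega)$ operations by recursive Householder transformations [5].

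We describe a recursion on a $p\times m$ matrix $M$ with $p\ge m$. It returns a factorization $M=QK$, where $Q$ has $m$ orthonormal columns and $K$ is triangular. It also returns groups of vectors that complete $Q$ to an orthonormal basis of $\mathbf R^p$.

If $p\le2m$, compute a full QR factorization. The last $p-m$ columns of the orthogonal factor, if there are any, form one group.

If $p>2m$, split the rows into two nearly equal parts and treat them recursively, obtaining $Q_1K_1$ and $Q_2K_2$. Keep their groups, extended by zeros. Compute the full factorization

$$\begin{pmatrix}K_1\\K_2\end{pmatrix}=\begin{pmatrix}O&O'\end{pmatrix}\begin{pmatrix}K\\0\end{pmatrix}.$$

Put $Q:=\mathrm{diag}(Q_1,Q_2)O$, and let the $m$ columns of $\mathrm{diag}(Q_1,Q_2)O'$ form one more group.

Apply the recursion to the $N\times m$ matrix with columns $\bar A_i$, and let $\mathcal B_0$ consist of the columns of the final $Q$. This matrix has rank $m$, so (i) holds. A node with $p$ rows costs $\mathcal O(pm^{\omega-1})$ operations, and its group is supported on those rows. There are $\mathcal O(\ell)$ levels, and nodes on the same level have disjoint rows. This proves (ii) and the cost bound. Finally, (2.2) is solved by $D_S=QQ^TH$, $D_X=H-D_S$ and $K\Delta y=-Q^TH$. □

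We now mix each group by a randomized Hadamard transform [2], so that its elements have small spectral norm. Sampling from matrix bases of small spectral norm is familiar from low-rank recovery [8].

Pad $\mathcal B_i$ with zero matrices to a list $B_{i1},\dots,B_{id_i}$, where $d_i<2|\mathcal B_i|$ is a power of two. Let $(h_{ab})$ be the Walsh–Hadamard matrix of order $d_i$, with entries $\pm1$, and let $\epsilon_{ib}$ be independent uniform signs. Define

$$\tilde B_{ia}:=\frac1{\sqrt{d_i}}\sum_{b=1}^{d_i}h_{ab}\epsilon_{ib}B_{ib},\qquad s:=\lceil6n\log(2n)\rceil. \tag{4.7}$$

Let $P_i$ be the orthogonal projection onto the span of $\mathcal B_i$. The mixing matrix is orthogonal, so for all $M\in\mathbf S^n$,

$$\sum_a(\tilde B_{ia}\bullet M)\tilde B_{ia}=P_iM,\qquad \sum_a(\tilde B_{ia}\bullet M)^2=\|P_iM\|^2. \tag{4.8}$$

**Lemma 4.4.** *The matrices (4.7) can be computed in $\mathcal O(\ell mn^2\log n)$ operations. With probability at least $\frac12$,*

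$$\|\tilde B_{ia}\|_2^2\le s/d_i\quad\text{for all }i\text{ and }a. \tag{4.9}$$

*Proof.* For each $i$, one fast Hadamard transform is needed per coordinate in $J_i$. This gives the cost.

The sum of the squares of the elements of an orthonormal basis of $\mathbf S^n$ does not depend on the basis. The standard basis shows that it equals $\frac{n+1}2I$. Hence $\sum_bB_{ib}^2\preceq nI$ for each $i$.

For fixed $C_b\in\mathbf S^n$ with $\|\sum_bC_b^2\|_2\le v$ and independent uniform signs $\epsilon_b$, it is known [20, Theorem 4.1] that

$$\Pr\Big\{\Big\|\sum_b\epsilon_bC_b\Big\|_2\ge t\Big\}\le2n\,e^{-t^2/(2v)}.$$

Take $v=n/d_i$ and $t^2=s/d_i$. Each inequality in (4.9) then fails with probability at most $2ne^{-s/(2n)}\le1/(4n^2)$. There are fewer than $2N\le2n^2$ of them. □

To *sample* $P_iM$, we draw $a_1,\dots,a_s$ independently and uniformly from $\{1,\dots,d_i\}$ and form

$$\sum_{j=1}^s\frac{d_i}s\,(\tilde B_{ia_j}\bullet M)\,\tilde B_{ia_j}. \tag{4.10}$$

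In (4.4), write $P=P_0$ and $P^\perp=\sum_{i\ge1}P_i$, and replace every resulting projection by an independent sample. Keep the off-diagonal blocks exact. Call the result $\hat W(Z,Y)$. As in the randomized Kaczmarz method [19], its error vanishes with the residual.

**Lemma 4.5.** *The matrix $\hat W(Z,Y)$ can be computed in $\mathcal O(\ell n^3\log n)$ operations. For any signs satisfying (4.9) and any $Z,Y$, it is an admissible estimate of $W(Z,Y)$.*

*Proof.* The sum (4.10) costs $\mathcal O(s|J_i|)$ operations, so Lemma 4.3(ii) gives the first claim.

By (4.8), the mean of (4.10) is $P_iM$. By (4.8) and (4.9), each of its $s$ terms $\zeta$ satisfies

$$\mathbb E\|\zeta\|_2^2\le\frac{d_i^2}{s^2}\cdot\frac{\|P_iM\|^2}{d_i}\cdot\frac s{d_i}=\frac{\|P_iM\|^2}s.$$

Regard each term as an element of $\mathbf S^{2n}$ by placing it, with its sign in (4.4), in its diagonal block. Regard the off-diagonal part of $W$ as one further deterministic term. The projections that occur in (4.4), placed in their blocks, and this off-diagonal part are mutually orthogonal. Their squared Frobenius norms therefore add up to $\|W\|^2$, which proves the required inequality. □

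The direction is computed by stochastic mirror descent [14] on the pair $(Z,Y)$.

---

**Direction Procedure**

1. Draw the signs and compute (4.7). Set $F_0:=G_0:=0\in\mathbf S^{2n}$ and
$$\eta:=\frac1{18R},\qquad T:=\Big\lceil\frac{288R\log(1+2n)}{\delta}\Big\rceil.$$
2. For $t=0,\dots,T-1$, with fresh samples each time, compute
$$Z_t:=\nabla f(F_t),\qquad Y_t:=\nabla f(G_t-\eta Z_t),\qquad \hat W_t:=\hat W(Z_t,Y_t),$$
$$F_{t+1}:=F_t-\eta\hat W_t,\qquad G_{t+1}:=G_t-\eta Z_t+\eta\hat W_t.$$
3. Put $\bar Z:=\frac1T\sum_tZ_t$ and $\bar Y:=\frac1T\sum_tY_t$. Return the pair $(D_X,D_S)$ that (4.5) assigns to $(\bar Z,\bar Y)$, using two exact solves of (2.2).

---

**Lemma 4.6.** *With probability at least $\frac14$, the matrix $\tilde Z:=\bar Z-W(\bar Z,\bar Y)$ satisfies (4.6).*

*Proof.* By Lemma 4.4, it suffices to fix signs satisfying (4.9) and to prove (4.6) with probability at least $\frac12$.

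Put $W_t:=W(Z_t,Y_t)$ and $E_t:=\eta\sum_{k<t}(\hat W_k-W_k)$, and define

$$\Phi_t:=\big[f(F_t)-Z_*\bullet F_t\big]+\big[f(G_t)-Y_*\bullet G_t\big]+\big[f(E_t)+f(-E_t)\big].$$

Each bracket is nonnegative by Lemma 3.2(i) and (4.3). Also $\Phi_0=8R\log(1+2n)$.

Let $\mathbb E_t$ denote expectation conditional on the samples drawn before step $t$. These samples determine $F_t,G_t,E_t,Z_t$ and $Y_t$. Lemmas 4.5 and 3.4 give

$$\begin{aligned}
\mathbb E_tf(F_{t+1})&\le f(F_t)-\eta Z_t\bullet W_t+5R\eta^2\|W_t\|^2,\\
\mathbb E_tf(G_{t+1})&\le f(G_t-\eta Z_t)+\eta Y_t\bullet W_t+5R\eta^2\|W_t\|^2,\\
\mathbb E_tf(\pm E_{t+1})&\le f(\pm E_t)+4R\eta^2\|W_t\|^2.
\end{aligned}$$

Since $Y_t$ is the gradient of $f$ at $G_t-\eta Z_t$, convexity gives $f(G_t-\eta Z_t)\le f(G_t)-\eta Y_t\bullet Z_t$. Adding the expected changes of the two linear terms, we find

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\eta\big[(Z_t-Z_*)\bullet W_t+(Y_t-Y_*)\bullet(Z_t-W_t)\big]+18R\eta^2\|W_t\|^2.$$

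We have $Y_t\bullet Z_*\ge0$, so by Lemma 4.1 the expression in brackets is at least $\|W_t\|^2$. Since $18R\eta=1$, the right-hand side is nonpositive. Thus $\mathbb E\Phi_T\le\Phi_0$. By Markov's inequality, with probability at least $\frac12$,

$$\Phi_T\le16R\log(1+2n)\le\eta T\delta R. \tag{4.11}$$

Assume (4.11). The residual is affine, so $\tilde Z=\frac1T\sum_t(Z_t-W_t)$, and hence $\eta T\tilde Z=E_T-G_T$. For any $U\succeq0$ with $\mathbf{Tr}\,U\le2R$, Lemma 3.2(i) gives

$$\begin{aligned}\eta T\,(Y_*-U)\bullet\tilde Z&=U\bullet G_T-Y_*\bullet G_T+Y_*\bullet E_T+U\bullet(-E_T)\\ &\le f(G_T)-Y_*\bullet G_T+f(E_T)+f(-E_T)\le\Phi_T.\end{aligned}$$

Therefore $(Y_*-U)\bullet\tilde Z\le\delta R$ for all such $U$. The choice $U=0$ gives $Y_*\bullet\tilde Z\le\delta R$. The choice $U=Y_*+Rxx^T$, for any unit vector $x$, gives $x^T\tilde Zx\ge-\delta$. □

We can now prove the main result.

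**Theorem 4.7.** *Let (1.1) and (1.2) be given with linearly independent $A_i$. Let $0<\theta<1$, $0<\xi\le1$ and $0<\varepsilon<n$. Suppose that a strictly feasible starting point satisfies $\Psi(X^0,S^0,1)\le\tau$, where $1\le\tau=\mathcal O(n)$, $q\ge e$ and $\sigma\ge1+2\log(1+\tau)$.*

*(i) With probability one, the algorithm stops after at most*

$$\Big\lceil\frac1\theta\log\frac n\varepsilon\Big\rceil$$

*iterations, each of which factorizes one Newton system. Every iteration ends in $\mathcal N(\mu)$. The output is strictly feasible, with $n\mu<\varepsilon$ and $X\bullet S<(1+\xi)\varepsilon$.*

*(ii) In the arithmetic model of Section 1, the expected number of operations in each iteration is*

$$\mathcal O\Big(\ell\,m^{\omega-1}n^2+\frac{\ell\,n^4\log^2n}{\xi(1-\theta)}\Big),$$

*with a constant independent of $q$ and $\sigma$. For fixed $\theta$ and $\xi$, the expected total is*

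$$\mathcal O\Big(\big(m^{\omega-1}n^2\log n+n^4\log^3n\big)\log\frac n\varepsilon\Big).$$

*The expectations are taken only over the random choices of the algorithm.*

*Proof.* By Lemmas 4.6 and 4.2, each attempt in Step 3 of the algorithm succeeds with probability at least $\frac14$, whatever happened earlier. So Step 3 ends almost surely, after at most four attempts on average. All attempts use the same factorization. After $k\ge1$ iterations we have $\mu=(1-\theta)^k<e^{-\theta k}$. This proves (i).

Before each update of $\mu$ we have $V\succeq\frac14I$ and $\|V\|^2=\mathcal O(n)$. In the first iteration this follows from Lemma 3.1(i), and later from the definition of $\mathcal N(\mu)$. The update divides $V$ by $\sqrt{1-\theta}$. Hence (4.1) gives

$$R=\mathcal O\Big(\frac n{\sqrt{1-\theta}}\Big),\qquad T=\Big\lceil\frac{1440R^2\log(1+2n)}{\xi n}\Big\rceil=\mathcal O\Big(\frac{n\log n}{\xi(1-\theta)}\Big).$$

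The scaling costs $\mathcal O(n^3+mn^\omega)$ operations. Here $mn^\omega\le m^{\omega-1}n^2$ if $m\ge n$, and $mn^\omega\le n^4$ otherwise. The factorization costs $\mathcal O(\ell m^{\omega-1}n^2)$.

In one attempt, the mixing costs $\mathcal O(\ell n^4\log n)$, because $m\le n^2$. Each of the $T$ steps needs two spectral decompositions and one sampled residual, so by Lemma 4.5 it costs $\mathcal O(\ell n^3\log n)$. The two exact solves, the step (2.3) and the test for membership in $\mathcal N(\mu)$ cost $\mathcal O(mn^2+n^3)$. Condition (4.9) is never tested. Summing these costs proves (ii). □

**Remark 4.8.** Let $q$ be fixed and $\tau=\Theta(n)$, and take $\xi:=\min\{1,2\tau/(n\log q)\}$. By Lemma 3.1(ii), every iterate then satisfies $\Psi\le\tau$. So a single step along the new direction replaces the whole inner loop of [4], for which the bound is $\mathcal O(\sqrt n\log n)$ steps along the kernel direction. If $m\ge n^{2/(\omega-1)}$, then $n^4\le m^{\omega-1}n^2$. In that case the cost bound for our step equals that for one dense iteration of [4], up to logarithmic factors. With classical multiplication the condition is $m\ge n$.

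**Remark 4.9.** Let $m=n^a$ with $\frac32<a<2$, and let $\omega<3$. The term $n^4$ is polynomially smaller than $m^2n^2$, $mn^{2.5}$ and $n^{4.5}$. The term $m^{\omega-1}n^2$ is polynomially smaller than $m^2n^2$, $\sqrt n\,m^\omega$ and $n^{2\omega}$. Thus Theorem 4.7 improves each of the three earlier bounds in the table of Section 1. For example, with $\omega$ arbitrarily close to the value $\frac94$ used in [18] and $m=n^{7/4}$, the exponent of $n$ falls from $\frac{71}{16}$ to $\frac{67}{16}$.

For $m=\Theta(n^2)$, an update costs $\mathcal O(m^\omega+m^2\log^2m)$ expected operations. This removes the term $m^{9/4}$ from the bound $m^\omega+m^{9/4}$ of [9], which is a polynomial gain if $\omega<\frac94$ is attainable. For $m\le n^{3/2}$ we claim no improvement over the fastest known running times. The analysis does not address sparsity or rounding errors.
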